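# Positive Definiteness and Spurious Stationary Points in Nonconvex Compressive Covariance Sensing: A Four-Thirds Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse $d\times d$ covariance matrix can be estimated from $m$ quadratic measurements of the sample covariance by least squares, with a concave penalty of level $\lambda$ and a positive definiteness constraint. We determine, up to logarithmic factors, when every stationary point of this problem is accurate. We assume Gaussian data, sensing vectors and noise, a well-conditioned covariance with $s$ nonzero entries, $s\log d\lesssim m\le d^2$, a small log-determinant barrier, and $\lambda$ between the noise level and a small constant. If $m\gtrsim(d/\lambda)^{4/3}\log^2d$, all stationary points are accurate. Under signal strength and row sparsity conditions there is exactly one, the oracle estimator. If $m\lesssim\min\{d^2,(d/\lambda)^{4/3}\}/\log^2d$, the barrier-free problem has exponentially many positive definite local minimizers that are less accurate than the zero matrix. They remain approximately stationary when the barrier is added. Without the positivity constraint, bad local minimizers persist up to $m=d(d+1)/2-1$. For noiseless measurements of $n<d$ samples, with $\lambda$ at the noise level, the transition occurs at $m\approx n^2$, below the order $nd$ needed to reconstruct the sample covariance.**

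***Index Terms*—Covariance sketching, quadratic measurements, nonconvex penalty, positive definiteness, optimization landscape, oracle property, Gaussian width.**

## I. Introduction

Compressive covariance sensing estimates second-order statistics from a short summary of the data. In quadratic sampling, the summary consists of $m$ energies $a_k^\top Sa_k$, where $S$ is the sample covariance matrix. Chen, Chi and Goldsmith [2] showed that $\ell_1$ minimization recovers an $s$-sparse covariance matrix stably from $O(s\log d)$ such measurements. To reduce shrinkage bias, Wang and Zhao [1] use a concave penalty such as SCAD [3] or MCP [4], and enforce positive definiteness with a log-determinant barrier. They ask whether the global optimum can be reached and how the local optima can be characterized statistically. Their analysis follows one sequence of convex relaxations from one starting point.

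The general theory of concave regularization leaves the other local optima undetermined. Its guarantees concern global or sufficiently sparse solutions [5], or particular algorithms [6], [7]. The closest results are those of Loh and Wainwright [8], [9]. They control all stationary points and give conditions for uniqueness, but add a side constraint that confines the estimate to an $\ell_1$ ball of suitable radius. Recent work treats local minimizers for quadratic measurements of a sparse vector [10] and the landscape of the factored low-rank matrix Lasso [11]. Neither covers an entrywise penalty on the semidefinite cone.

A covariance estimator already has a natural constraint, namely positivity. It is known that positivity controls the trace, and so can replace nuclear norm regularization in low-rank recovery [12], [13]. Combining such error bounds with the argument of [8] would require roughly $d^{3/2}/\lambda$ measurements. At the statistically appropriate $\lambda$ this is about $nd$, enough to recover $S$ itself. We show that positivity takes effect earlier. The gain comes from using sparsity and positivity jointly, whereas convex relaxations of two structures typically exploit only one of them [14].

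### A. Contributions

Under the Gaussian model and Assumption 4 below, we prove the following.

- If $m\gtrsim(d/\lambda)^{4/3}\log^2d$, every stationary point is accurate, with no side constraint (Theorem 6).
- If also the nonzero entries are large enough and the rows are sparse enough, the stationary point is unique. It is the global minimizer and the oracle estimator (Theorem 7).
- The exponent $4/3$ cannot be improved (Theorem 8). This converse gives exact local minimizers without the barrier and approximate stationary points with it.
- Capping the variances at a constant makes $m\gtrsim s\log d$ sufficient whenever $n\lesssim d/\log^2d$ (Theorem 12).

The main tool is a Gaussian width bound for nearly sparse positive semidefinite matrices of bounded trace.

### B. Organization

Section II describes the model and the estimator. Section III states the results. Section IV treats variance caps and the limits of the analysis, and Section V concludes. The main proofs are in the appendices.

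### C. Notation

The spectral, Frobenius, entrywise $\ell_1$ and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$. The matrix $X_{\mathcal E}$ agrees with $X$ on the index set $\mathcal E$ and is zero elsewhere. The Gaussian width of a set of matrices is $w(\mathcal D)=\mathbb E\sup_{\Delta\in\mathcal D}\langle G,\Delta\rangle$, where $G$ has independent standard normal entries.

We write $L=\log d$. Constants $C,c>0$ may change between lines, and depend only on the parameters $\kappa$ and $\alpha$ introduced below. "With high probability" (w.h.p.) means with probability at least $1-C/d$.

## II. Preliminaries

### A. The Measurement Model

Let $S=\frac1n\sum_{i=1}^nx_ix_i^\top$. We observe
$$y=\mathcal A(S)+\eta,\qquad \mathcal A(X)=(a_k^\top Xa_k)_{k=1}^m .$$

**Assumption 1.** *The variables $x_i\sim\mathcal N(0,\Sigma^*)$, $a_k\sim\mathcal N(0,I_d)$ and $\eta_k\sim\mathcal N(0,\sigma^2)$, with $\sigma\ge0$, are independent. The eigenvalues of $\Sigma^*$ lie in $[1/\kappa,\kappa]$.*

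Let $\mathcal S$ be the support of $\Sigma^*$. It contains the diagonal, so $s=|\mathcal S|\ge d$. Define
$$\nu^2=\frac{d^2}{n}+\sigma^2,\qquad \lambda_0=\nu\sqrt{\frac Lm}.$$
The term $d^2/n$ is the order of the variance of $a_k^\top(S-\Sigma^*)a_k$. Our rates therefore differ from the rate $\sqrt{s/(mn)}$ stated in [1]. That rate cannot hold in general, since even the uncompressed samples leave an error of order $\sqrt{d/n}$ on the diagonal.

### B. The Estimator

The objective of [1] is
$$F(\Sigma)=f(\Sigma)+\sum_{i,j}p_\lambda(|\Sigma_{ij}|),\qquad f(\Sigma)=\frac{\|y-\mathcal A(\Sigma)\|_2^2}{2m}-\tau\log\det\Sigma. \tag{1}$$
It is minimized over $\Sigma\succ0$ if $\tau>0$. If $\tau=0$, the barrier is omitted and the domain is $\Sigma\succeq0$.

**Assumption 2.** *The function $p_\lambda$ is differentiable on $[0,\infty)$. Its derivative is nonincreasing and 1-Lipschitz, equals $\lambda$ at zero, and vanishes on $[\alpha\lambda,\infty)$.*

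This covers MCP with parameter $b\ge1$ and SCAD with $b>2$, in both cases with $\alpha=b$.

**Definition 3.** A feasible $\Sigma$ is *$\varepsilon$-stationary* if there are symmetric matrices $Z\succeq0$ and $V$, with $Z\Sigma=\tau I$ and $V_{ij}\in p_\lambda'(|\Sigma_{ij}|)\,\partial|\Sigma_{ij}|$, such that
$$\Omega:=\tfrac1m\mathcal A^*(\mathcal A(\Sigma)-y)-Z+V\quad\text{satisfies}\quad\|\Omega\|_{\max}\le\varepsilon .$$
It is *stationary* if this holds with $\varepsilon=0$.

The objective is a continuously differentiable function plus a convex one, so every local minimizer is stationary. For $\tau>0$, Definition 3 says that $\Sigma$ passes the stopping test of [1] for the convex relaxation built at $\Sigma$ itself.

The *oracle estimator* $\widehat\Sigma^O$ minimizes $f$ over feasible matrices supported on $\mathcal S$.

## III. Statistical and Computational Theories

### A. Assumptions

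The constants $C_0$ (large) and $c_0$ (small) depend only on $\kappa$ and $\alpha$.

**Assumption 4.**
$$C_0sL\le m\le d^2,\qquad C_0\lambda_0\le\lambda\le c_0,\qquad 0\le\tau,\varepsilon\le c_0\lambda/\sqrt d .$$

For large $d$, the choices $\tau,\varepsilon\lesssim(mn)^{-1/2}$ of [1] satisfy the last condition. Some results also use the usual signal strength condition.

**Assumption 5.** $|\Sigma^*_{ij}|\ge(\alpha+1)\lambda$ *for all* $(i,j)\in\mathcal S$.

### B. Statistical Guarantees and Consequences

**Theorem 6** (All stationary points are accurate)**.** *Suppose that Assumptions 1, 2 and 4 hold and that*
$$m\ge C(d/\lambda)^{4/3}L^2. \tag{2}$$
*Then w.h.p. every $\varepsilon$-stationary point satisfies $\|\Sigma-\Sigma^*\|_F\le5\lambda\sqrt s$. If Assumption 5 also holds, then w.h.p. every such point satisfies*
$$\|\Sigma-\Sigma^*\|_F\le\zeta+C(\tau+\varepsilon)\sqrt s,$$
*where the random variable $\zeta$ does not depend on the point and $\mathbb E\zeta^2\le Cs\nu^2/m$.*

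When $\tau,\varepsilon\lesssim\nu/\sqrt m$, the second bound is the oracle rate $O_p(\nu\sqrt{s/m})$.

**Theorem 7** (Uniqueness)**.** *Suppose that Assumptions 1, 2, 4, 5 and condition (2) hold. Suppose also that each row of $\Sigma^*$ has at most $c_0/\lambda_0$ nonzero entries. Then w.h.p. $\widehat\Sigma^O$ is the only stationary point of (1), and it is the global minimizer.*

The next theorem shows that (2) is necessary up to logarithmic factors.

**Theorem 8** (Spurious solutions)**.** *Suppose that Assumptions 1, 2 and 4 hold and that*
$$m\le c\min\{d^2,(d/\lambda)^{4/3}\}/L^2. \tag{3}$$
*Then w.h.p. there are at least $2^m$ matrices $\Sigma\succeq I/(4\kappa)$, with distinct sign patterns, such that*
$$\|\Sigma-\Sigma^*\|_F\ge\max\{\|\Sigma^*\|_F,\ \lambda\sqrt m\}.$$
*Each is a local minimizer of (1) if $\tau=0$, and is $\varepsilon$-stationary whenever $\varepsilon\ge4\kappa\tau$.*

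Positivity is essential to Theorem 6.

**Proposition 9.** *Under Assumptions 1 and 2, let $\tau=0$ and minimize (1) over all symmetric matrices. If $m<d(d+1)/2$, then almost surely there are local minimizers arbitrarily far from $\Sigma^*$.*

*Proof:* A proper subspace of the symmetric matrices contains $a_ka_k^\top$ with probability zero. So for each $(i,j)$, the matrices $e_ie_j^\top+e_je_i^\top,a_1a_1^\top,\dots,a_ma_m^\top$ are almost surely linearly independent. Hence $\mathcal A$ is onto, and its kernel contains a matrix $N$ with no zero entry. Add a large multiple of $N$ to a solution of $\mathcal A(\Sigma)=y$. The loss is zero there and the penalty is locally constant. ∎

Put $\bar n=d^2/\nu^2\le n$, with equality when $\sigma=0$. For $\lambda=C_0\lambda_0$ we have $(d/\lambda)^{4/3}\asymp(m\bar n/L)^{2/3}$. Substitution into (2) and (3) gives the following.

**Corollary 10.** *Let Assumptions 1, 2 and 4 hold with $\lambda=C_0\lambda_0$. Theorem 6 applies if $m\ge C\bar n^2L^4$. Theorem 8 applies if $m\le c\min\{\bar n^2/L^8,\ d^2/L^2\}$.*

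For $\bar n<d$, the location of the transition thus depends on $d$ only through logarithms. If $\bar n\le cd^{2/3}/L$, the requirement $\lambda\le c_0$ already implies the first condition. In the other direction, collecting more samples with $m$ fixed lowers $\lambda$ and can create spurious solutions.

### C. Computational Theory

Multistage convex relaxation sets $\Lambda^{(k)}_{ij}=p'_\lambda(|\Sigma^{(k)}_{ij}|)$ and takes $\Sigma^{(k+1)}$ to minimize $f(\Sigma)+\sum_{i,j}\Lambda^{(k)}_{ij}|\Sigma_{ij}|$.

**Corollary 11.** *Under the hypotheses of Theorem 7, w.h.p. these iterates converge to the global minimizer $\widehat\Sigma^O$ from every feasible starting point.*

*Proof:* Assumption 2 gives
$$p_\lambda(u)+p'_\lambda(u)(v-u)-p_\lambda(v)\ge\tfrac12\big(p'_\lambda(u)-p'_\lambda(v)\big)^2 .$$
So stage $k$ lowers $F$ by at least $\varepsilon_k^2/2$, where $\varepsilon_k=\|\Lambda^{(k+1)}-\Lambda^{(k)}\|_F$. The point $\Sigma^{(k+1)}$ is $\varepsilon_k$-stationary. The sublevel sets of $F$ are compact, as shown in Appendix B. Hence $\varepsilon_k\to0$, the multipliers in Definition 3 stay bounded, and every limit point is stationary. Theorem 7 finishes the proof. ∎

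## IV. Discussion

### A. Capping the Variances

The exponent has a simple explanation. The measurements nearly determine the trace, which is of order $d$. Concentrating this trace on $r$ coordinates gives variances of order $d/r$. An $r\times r$ block of random entries $\pm\lambda$ has spectral norm of order $\lambda\sqrt r$. Positivity therefore permits such a block when $r\lesssim(d/\lambda)^{2/3}$. Its $r^2$ entries lie where the penalty is flat, and they can fit about $r^2$ measurements.

This suggests forbidding large variances. Add the constraints $\Sigma_{ii}\le h$ to (1). In Definition 3, add to $\Omega$ a nonnegative diagonal multiplier supported on the active constraints.

**Theorem 12.** *For $h\ge2\kappa$, Theorems 6 and 7 hold for the capped problem with (2) replaced by $m\ge CdhL^3/\lambda^2$. For $\lambda=C_0\lambda_0$, this condition holds for every $m$ allowed by Assumption 4, provided that $\bar n\le cd/(hL^2)$.*

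### B. Limitations

Conditions (2) and (3) differ by a factor of order $L^4$. For $\tau>0$, Theorem 8 gives approximate stationary points only. We do not prove that exact spurious local minimizers exist in that case. Theorem 8 also does not say that a well-initialized algorithm will encounter the spurious solutions.

## V. Conclusion

In the Gaussian quadratic sampling model, positivity lowers the number of measurements needed to exclude spurious solutions from order $d^2$ to $\min\{d^2,(d/\lambda)^{4/3}\}$, up to logarithmic factors. Under (2) and the stated signal and sparsity conditions, local optimization from any feasible point finds the global optimum, which is the oracle estimator.

## References

[1] W. Wang and Z. Zhao, "Optimal compressive covariance sensing via quadratic sampling based on nonconvex learning," manuscript.

[2] Y. Chen, Y. Chi, and A. J. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

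[3] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 96, 2001.

[4] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, 2010.

[5] C.-H. Zhang and T. Zhang, "A general theory of concave regularization for high-dimensional sparse estimation problems," *Statist. Sci.*, vol. 27, 2012.

[6] T. Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *J. Mach. Learn. Res.*, vol. 11, 2010.

[7] J. Fan, H. Liu, Q. Sun, and T. Zhang, "I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error," *Ann. Statist.*, vol. 46, 2018.

[8] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *J. Mach. Learn. Res.*, vol. 16, 2015.

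[9] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," *Ann. Statist.*, vol. 45, 2017.

[10] J. Fan, J. Yang, X. Zhang, and L. Wang, "Support recovery and $\ell_2$-error bound for sparse regression with quadratic measurements via weakly-convex-concave regularization," arXiv:2602.17466, 2026.

[11] A. D. McRae and R. Y. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381, 2026.

[12] M. Slawski, P. Li, and M. Hein, "Regularization-free estimation in trace regression with symmetric positive semidefinite matrices," in *Proc. NeurIPS*, 2015.

[13] M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege, "Stable low-rank matrix recovery via null space properties," *Inf. Inference*, vol. 5, 2016.

[14] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

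[15] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[17] S. Mendelson, "Learning without concentration," *J. ACM*, vol. 62, 2015.

[18] T. Misiakiewicz and G. G. Wen, "The sharp SAT/UNSAT phase transition in random ellipsoid fitting," arXiv:2608.10184, 2026.

[19] M. Charikar, "Similarity estimation techniques from rounding algorithms," in *Proc. STOC*, 2002.

[20] E. Hazan, S. Kale, and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," in *Proc. COLT*, 2012.

[21] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," in *Proc. NeurIPS*, 2010.

[22] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "Sharp bounds on the rate of convergence of the empirical covariance matrix," *C. R. Math.*, vol. 349, 2011.

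[23] D. M. Kane and I. Diakonikolas, "A nearly tight bound for fitting an ellipsoid to Gaussian random points," in *Proc. COLT*, 2023.

[24] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

## Appendix A: Technical Lemmata

We use standard concentration and empirical process inequalities from [15], [16]. Let $\bar\Sigma$ be $\Sigma^*$ with its diagonal replaced by that of $S$. Set
$$E=S-\bar\Sigma,\qquad \xi=y-\mathcal A(\bar\Sigma)=\mathcal A(E)+\eta,\qquad Q(\Delta)=\tfrac1m\|\mathcal A(\Delta)\|_2^2 .$$
Assumption 4 implies $\sqrt{L/n}\le\lambda_0\le1$.

### A. Concentration Inequalities

**Lemma 13.** *Under Assumptions 1 and 4, the following hold w.h.p., with constants independent of $C_0$ and $c_0$.*

*(a) $\|S-\Sigma^*\|_{\max}\le C\lambda_0$, $\|S-\Sigma^*\|_F\le Cd/\sqrt n$ and $\|S\|_2\le C(1+d/n)$. The eigenvalues of $\bar\Sigma$ lie in $[1/(2\kappa),2\kappa]$.*

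*(b) $\frac12I\preceq\frac1m\sum_ka_ka_k^\top\preceq2I$, and $\sum_ka_{ki}^2a_{kj}^2\le4m$ for all $i,j$.*

*(c) $\|\xi\|_2^2\le Cm\nu^2$ and $\|\frac1m\mathcal A^*(\xi)\|_{\max}\le C\lambda_0$.*

*Moreover, each entry of $\frac1m\mathcal A^*(\xi)$ has second moment at most $C\nu^2/m$.*

*Proof:* Bernstein's inequality gives the entrywise bound in (a), and hence the claim about $\bar\Sigma$. Also $\|S-\Sigma^*\|_2\le C(\sqrt{d/n}+d/n)$ with probability at least $1-2e^{-d}$. This gives the Frobenius bound when $n\ge d$. When $n<d$, use $\|S\|_F\le\sqrt n\|S\|_2$.

The first claim in (b) is the same covariance bound applied to the $a_k$. The second follows from Markov's inequality for the sixth central moment and a union bound.

For (c), condition on data satisfying (a). Since $\operatorname{tr}E=0$, we have $\mathbb E\xi_k^4\le C\nu^4$, and Chebyshev's inequality bounds $\|\xi\|_2^2$. The variable $\xi_ka_{ki}a_{kj}$ has mean $2E_{ij}$. By hypercontractivity its $L^q$ norm is at most $Cq^2\nu$. Rosenthal's inequality with $q=3L$ bounds the $L^q$ norm of its centered average by
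$$C\nu\big(\sqrt{q/m}+q^3m^{1/q-1}\big)\le C\lambda_0 .$$
Markov's inequality and a union bound complete (c). Without conditioning, the second moment of the average is at most $C(\mathbb E\|E\|_F^2+\sigma^2)/m+4\mathbb EE_{ij}^2\le C\nu^2/m$. ∎

The next lemma uses truncation, as in the small-ball method [17]. A similar split into a low-rank part and a flat part appears in [18].

**Lemma 14.** *There is an absolute $c_*>0$ with the following property. If $\mathcal D$ is a fixed set of symmetric matrices of unit Frobenius norm and $w(\mathcal D)^2+d\le c_*m$, then $\inf_{\mathcal D}Q\ge3/2$ with probability at least $1-e^{-cm}$.*

*Proof:* Let $\epsilon_k$ be independent signs and put $W=m^{-1/2}\sum_k\epsilon_k(a_ka_k^\top-I)$. Diagonalizing $\Delta$ and applying Bernstein's inequality gives
$$\mathbb P(|\langle W,\Delta\rangle|>u)\le2\exp\Big(-c\min\Big\{\frac{u^2}{\|\Delta\|_F^2},\frac{u\sqrt m}{\|\Delta\|_2}\Big\}\Big). \tag{4}$$
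Since $m\ge d$, a net argument shows that the event $\mathcal E=\{\|W\|_2\le K\sqrt d\}$ has probability at least $1-2e^{-d}$, for an absolute $K$.

Fix $\|\Delta\|_F=1$ and $u>0$, and let $j=\lfloor u^2/(4K^2d)\rfloor$. Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ retains the $j$ eigenvalues of largest modulus. On $\mathcal E$ we have $|\langle W,\Delta'\rangle|\le K\sqrt{dj}\le u/2$. Also $\|\Delta''\|_2\le(j+1)^{-1/2}\le2K\sqrt d/u$. Applying (4) to $\Delta''$ yields
$$\mathbb P(|\langle W1_{\mathcal E},\Delta\rangle|>u)\le2e^{-cu^2}.$$
Thus $\langle W1_{\mathcal E},\Delta\rangle$ is a centered process with sub-Gaussian increments in the Frobenius metric. Talagrand's comparison inequality [15, Cor. 8.6.3] bounds its expected supremum by $Cw(\mathcal D)$. By Cauchy–Schwarz, $\mathbb E[\|W\|_F1_{\mathcal E^c}]\le C$. Since $|\operatorname{tr}\Delta|\le\sqrt d$, we obtain
$$\mathbb E\sup_{\mathcal D}\frac1{\sqrt m}\sum_k\epsilon_k\,a_k^\top\Delta a_k\le C\big(w(\mathcal D)+\sqrt d\big). \tag{5}$$

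Now $a_k^\top\Delta a_k=\operatorname{tr}\Delta+Y$, with $\mathbb EY=0$, $\mathbb EY^2=2$ and $\mathbb EY^4\le60$. For a large absolute $B$, the function $\psi(u)=\min\{u^2,B^2\}$ therefore satisfies $\mathbb E\psi(a_k^\top\Delta a_k)\ge7/4$. This follows from the fourth moment bound if $|\operatorname{tr}\Delta|\le8$, and from Chebyshev's inequality otherwise.

By symmetrization, contraction and (5), the largest downward deviation of $\frac1m\sum_k\psi(a_k^\top\Delta a_k)$ over $\mathcal D$ has mean at most $1/8$, if $c_*$ is small. By bounded differences it exceeds $1/4$ with probability at most $e^{-cm}$. ∎

### B. The Width of Nearly Sparse Positive Semidefinite Matrices

The following covering bound uses random hyperplanes [19]. The product of the trace and the largest diagonal entry also governs the regret bounds of [20].

**Lemma 15.** *Consider the positive semidefinite matrices of a given order at most $d$, with trace at most $T$ and diagonal entries at most $h$. For $t>0$ they can be partitioned into at most*
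$$\exp\big(Cd\log(2+h/t)+CThL/t^2\big)$$
*classes of $\|\cdot\|_{\max}$-diameter at most $t$.*

*Proof:* Write $\Sigma_{ij}=\langle v_i,v_j\rangle$. Round $\|v_i\|_2$ down to a multiple $\rho_i$ of $t/(8\sqrt h)$. There are at most $(1+8h/t)^d$ possible vectors $\rho$, and $|\,\|v_i\|_2\|v_j\|_2-\rho_i\rho_j|\le t/4$.

Take independent standard Gaussian vectors $g_1,g_2,\dots$. For each $i$, record the signs of $\langle v_i,g_l\rangle$ for
$$l\le q_i:=\lceil32\pi^2h\rho_i^2L/t^2\rceil .$$
This takes at most $d+CThL/t^2$ bits.

Suppose $0<\rho_i\le\rho_j$, and let $\theta_{ij}$ be the angle between $v_i$ and $v_j$. The fraction of disagreements among their first $q_i$ signs has mean $\theta_{ij}/\pi$. By Hoeffding's inequality, it is within $\sqrt{2L/q_i}$ of its mean except with probability $2d^{-4}$. Fix a realization for which this holds for all pairs.

Since $\pi\rho_i\rho_j\sqrt{2L/q_i}\le t/4$, the vector $\rho$ and the recorded signs determine every $\Sigma_{ij}$ to within $t/2$. Entries with $\rho_i\rho_j=0$ are estimated by zero. Group the matrices by their records. ∎

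Fix $T=C_1d\ge\operatorname{tr}\bar\Sigma$, where $C_1$ depends only on $\kappa$, and regard $\bar\Sigma$ as deterministic. Define
$$\ell(\Delta)=\sum_{(i,j)\notin\mathcal S}|\Delta_{ij}|\,1\{|\Delta_{ij}|\le\lambda/2\}.$$
Let $\mathcal K(R,\mu)$ be the set of matrices $\Delta=\Sigma-\bar\Sigma$ such that
$$\Sigma\succeq0,\quad\operatorname{tr}\Sigma\le T,\quad\|\Delta\|_F\le R,\quad\lambda\|\Delta\|_1\le7R^2,\quad\ell(\Delta)\le\mu .$$

**Lemma 16.** *(a) Fix an index set $J$ and $0<h\le C_1\lambda d^2$. Over the members of $\mathcal K(R,\mu)$ with $\Sigma_{jj}\le h$ for all $j\in J$,*
$$\mathbb E\sup\langle G,\Delta_{J\times J}\rangle\le CR\Big(\sqrt{sL}+\frac{\sqrt{Th}\,L^{3/2}}{\lambda}\Big)+C\mu\sqrt L .$$
*(b) Suppose that $r=\lceil(d/\lambda)^{2/3}L\rceil\le d$ and $R\ge\lambda r/\sqrt L$. Then*
$$w(\mathcal K(R,\mu))\le CR\big(r+\sqrt{sL}\big)+C\mu\sqrt L .$$

*Proof:* (a) The entries in $\mathcal S$ contribute at most $R\sqrt s$. On $\mathcal P=(J\times J)\setminus\mathcal S$ we have $\Delta=\Sigma$.

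Let $\phi$ be the odd function that vanishes on $[0,\lambda/4]$, is the identity on $[\lambda/2,\infty)$, and is linear in between. It is 2-Lipschitz, and we apply it entrywise. The matrix $(\Sigma-\phi(\Sigma))_{\mathcal P}$ has $\ell_1$ norm at most $\mu$, so it contributes at most $C\mu\sqrt L$.

For the remaining part we convert a maximum norm cover into a Frobenius cover, in the spirit of [21]. Each $\phi(\Sigma)_{\mathcal P}$ has Frobenius norm at most $R$ and at most $28R^2/\lambda^2$ nonzero entries. Two matrices whose $J\times J$ blocks lie in one class of Lemma 15 thus have images within Frobenius distance $15tR/\lambda$. For $R/d\le u\le R$, the covering number $N(u)$ of the images therefore satisfies
$$\sqrt{\log N(u)}\le C\sqrt{dL}+\frac{CR\sqrt{ThL}}{\lambda u}.$$
Dudley's inequality, stopped at scale $R/d$, bounds their width by $CR+C\int_{R/d}^R\sqrt{\log N(u)}\,du$. This proves (a).

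(b) Split $\mathcal K(R,\mu)$ according to the set $H$ that indexes the $r$ largest diagonal entries of $\Sigma$. There are at most $2^d$ parts, and the supremum over each is an $R$-Lipschitz function of $G$. By Gaussian concentration, it suffices to treat a fixed $H$ and add $CR\sqrt d$. Put $J=H^c$. Note that
$$T/\lambda\le C(r/L)^{3/2},\qquad r\ge L,\qquad 1/\lambda\le\sqrt d .$$

The block $H\times H$ contributes at most $Rr$. On $J$ the diagonal is at most $h=T/r$, so part (a) bounds the contribution of $J\times J$ by $CR(\sqrt{sL}+r)+C\mu\sqrt L$.

It remains to treat $H\times J$, since $J\times H$ is identical. Let $\Gamma$ be the $H\times J$ submatrix of $G$, and write $\Sigma_{ij}=\langle v_i,v_j\rangle$. By Cauchy–Schwarz,
$$\langle\Gamma,\Sigma_{HJ}\rangle=\sum_{i\in H}\Big\langle v_i,\sum_{j\in J}\Gamma_{ij}v_j\Big\rangle\le\sqrt{T\,\langle\Gamma^\top\Gamma,\Sigma_{JJ}\rangle}.$$
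The $\ell_1$ constraint gives
$$\langle\Gamma^\top\Gamma,\Sigma_{JJ}\rangle\le\langle\Gamma^\top\Gamma,\bar\Sigma_{JJ}\rangle+rT+\frac{7R^2}{\lambda}\|\Gamma^\top\Gamma-rI\|_{\max}.$$
The right side does not depend on $\Sigma$. By Bernstein's inequality its mean is at most $2rT+CR^2\sqrt{rL}/\lambda$. Since $\mathbb E\langle\Gamma,\bar\Sigma_{HJ}\rangle=0$, Jensen's inequality bounds the contribution of this block by
$$CT\sqrt r+CR\sqrt{(T/\lambda)\sqrt{rL}}\le\frac{C\lambda r^2}{L^{3/2}}+\frac{CRr}{\sqrt L}\le CRr.$$
∎

### C. The Basic Inequality

This step follows the argument of [8].

**Lemma 17.** *Let $\Sigma_0\succ0$ be supported on $\mathcal S$, with $\|\nabla f(\Sigma_0)\|_{\max}+\varepsilon\le\lambda/2$. Let $\Sigma$ be $\varepsilon$-stationary and put $\Delta=\Sigma-\Sigma_0$. Then*
$$Q(\Delta)+\sum_{(i,j)\notin\mathcal S}(\lambda-|\Delta_{ij}|)_+|\Delta_{ij}|\le\langle\Omega-\nabla f(\Sigma_0)-V_{\mathcal S},\Delta\rangle, \tag{6}$$
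$$Q(\Delta)+\tfrac\lambda2\|\Delta_{\mathcal S^c}\|_1\le\|\Delta\|_F^2+\beta\|\Delta\|_F, \tag{7}$$
*where $\beta=2\lambda\sqrt s$. If $|(\Sigma_0)_{ij}|\ge\alpha\lambda$ on $\mathcal S$, then (7) also holds with $\beta=\|\nabla f(\Sigma_0)_{\mathcal S}\|_F+\varepsilon\sqrt s$.*

*Proof:* Definition 3 reads
$$\tfrac1m\mathcal A^*\mathcal A(\Delta)+\nabla f(\Sigma_0)+(\tau\Sigma_0^{-1}-Z)+V=\Omega .$$
We have $\langle\tau\Sigma_0^{-1}-Z,\Delta\rangle\ge0$. For $\tau>0$ this is convexity of the barrier. For $\tau=0$ the expression equals $\langle Z,\Sigma_0\rangle$. Off $\mathcal S$ we have $V_{ij}\Delta_{ij}=p'_\lambda(|\Delta_{ij}|)|\Delta_{ij}|$, and $p'_\lambda(t)\ge(\lambda-t)_+$. Taking the inner product with $\Delta$ gives (6).

Inequality (7) follows from $(\lambda-t)_+t\ge\lambda t-t^2$, $\|\Omega-\nabla f(\Sigma_0)\|_{\max}\le\lambda/2$ and $|V_{ij}|\le\lambda$. Under the extra condition, the Lipschitz property gives $|V_{ij}|\le|\Delta_{ij}|$ on $\mathcal S$, which yields the second value of $\beta$. ∎

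## Appendix B: Proofs of the Statistical Guarantees

### A. Proof of Theorem 6

*Proof:* Work on the event of Lemma 13. Then Lemma 17 applies with $\Sigma_0=\bar\Sigma$. Let $\Sigma$ be $\varepsilon$-stationary, and put $\Delta=\Sigma-\bar\Sigma$ and $R=\|\Delta\|_F$. We may assume $R>0$. By (7),
$$\lambda\|\Delta\|_1\le2R^2+5\lambda\sqrt s\,R. \tag{8}$$

In (6) we have $-\nabla f(\bar\Sigma)=\frac1m\mathcal A^*(\xi)+\tau\bar\Sigma^{-1}$, and $\frac1m\langle\xi,\mathcal A(\Delta)\rangle\le\frac12Q(\Delta)+C\nu^2$. Assumption 4 gives $\|\Omega+\tau\bar\Sigma^{-1}-V_{\mathcal S}\|_F\le2\lambda\sqrt s$. Hence
$$Q(\Delta)+\lambda\ell(\Delta)\le C\nu^2+4\lambda\sqrt s\,R. \tag{9}$$

*Step 1: the trace.* Lemma 13(b) gives
$$\tfrac12\operatorname{tr}\Sigma\le\frac1m\sum_ka_k^\top\Sigma a_k\le4\kappa d+\sqrt{Q(\Delta)}.$$
Also $R\le\operatorname{tr}\Sigma+2\kappa d$, $\nu\le d$ and $\lambda\sqrt s\le d$. Together with (9), these imply $\operatorname{tr}\Sigma\le T=C_1d$ for some $C_1=C_1(\kappa)\ge2\kappa$. In particular $R\le2T$.

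*Step 2: nearby points.* Choose a small constant $\delta$, and then $C_0$ large in terms of $\delta$. Put $R_0=\delta\lambda\sqrt{m/L}\ge\lambda\sqrt s$. The set
$$\mathcal D_0=\{X=X^\top:\ \|X\|_F=1,\ \|X\|_1\le7\delta\sqrt{m/L}\}$$
has width at most $C\delta\sqrt m$. By Lemma 14, $Q\ge3/2$ on $\mathcal D_0$ w.h.p. If $R\le R_0$, then (8) shows that $\Delta/R\in\mathcal D_0$.

*Step 3: distant points.* Suppose $R>R_0$. Then (8) gives $\lambda\|\Delta\|_1\le7R^2$. Since $\nu^2\le\lambda^2m/(C_0^2L)$, inequality (9) gives $\ell(\Delta)\le\delta R\sqrt{m/L}$.

For $j\ge1$ put $R_j=2^jR_0$ and
$$\mathcal D_j=\Big\{X/\|X\|_F:\ X\in\mathcal K\big(R_j,\delta R_j\sqrt{m/L}\big),\ \|X\|_F\ge R_j/2\Big\}.$$
Conditions (2) and $m\le d^2$ imply $R_0\ge1$. So $\Delta/R\in\mathcal D_j$ for some $j\le CL$.

Taking the constant in (2) large ensures $r\le\delta\sqrt m$, so Lemma 16(b) applies. Each set $\mathcal K$ contains zero, and therefore
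$$w(\mathcal D_j)\le\frac2{R_j}\,w\big(\mathcal K(R_j,\delta R_j\sqrt{m/L})\big)\le C\big(r+\sqrt{sL}+\delta\sqrt m\big)\le C\delta\sqrt m .$$
These sets depend on the data but not on the sensing vectors. Condition on the data and apply Lemma 14 with a union bound. W.h.p., $Q\ge3/2$ on all of them.

*Step 4: conclusion.* In every case $Q(\Delta)\ge\frac32R^2$, so (7) gives $R\le2\beta$. The first claim follows because $\|\bar\Sigma-\Sigma^*\|_F\le C\lambda_0\sqrt d\le\lambda\sqrt s$.

Under Assumption 5, $|\bar\Sigma_{ij}|\ge\alpha\lambda$ on $\mathcal S$, so the second value of $\beta$ is available. This proves the second claim with
$$\zeta=\|\bar\Sigma-\Sigma^*\|_F+2\|\tfrac1m\mathcal A^*(\xi)_{\mathcal S}\|_F .$$
By Lemma 13, $\mathbb E\zeta^2\le Cd/n+Cs\nu^2/m\le Cs\nu^2/m$. ∎

### B. Proof of Theorem 7

We use the following case of [22, Thm. 1]. Let $X_1,\dots,X_N$ be independent vectors in $\mathbb R^N$ with uniformly sub-exponential one-dimensional marginals. Suppose that $\max_k\|X_k\|_2\le C\sqrt N$ with probability at least $1-e^{-\sqrt N}$. Then the matrix with these columns has spectral norm at most $C'\sqrt N$, with probability at least $1-2e^{-c\sqrt N}$.

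*Proof:* Apply this result with $N=d^2$ to the off-diagonal parts of $a_ka_k^\top$, adding independent copies if $m<d^2$. W.h.p., for every $b\in\mathbb R^m$, the off-diagonal part $W_b$ of $\mathcal A^*(b)$ satisfies $\|W_b\|_F\le Cd\|b\|_2$.

Condition on sensing vectors for which this bound, Lemma 13(b), and the bound $Q\ge3/2$ on $\mathcal D_0$ all hold. We have $\langle b,\xi\rangle=\langle W_b,S-\Sigma^*\rangle+\langle b,\eta\rangle$. So for fixed $b$, Bernstein's inequality gives
$$\|b\|_2\le2/\sqrt m\quad\Longrightarrow\quad\mathbb P(|\langle b,\xi\rangle|>C\lambda_0)\le Cd^{-3}. \tag{10}$$

Let $\mathcal A_{\mathcal S}$ be the restriction of $\mathcal A$ to symmetric matrices supported on $\mathcal S$. Their unit sphere lies in $\mathcal D_0$, so the pseudoinverse $\mathcal A_{\mathcal S}^+$ has norm at most $1/\sqrt m$. The unconstrained least squares fit on $\mathcal S$ is $\Sigma^{\rm LS}=\bar\Sigma+\mathcal A_{\mathcal S}^+\xi$, and its residual is an orthogonal projection of $\xi$.

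Each entry of $\Sigma^{\rm LS}-\bar\Sigma$, and each entry of the gradient of the squared loss at $\Sigma^{\rm LS}$, thus has the form $\langle b,\xi\rangle$ with $\|b\|_2\le2/\sqrt m$. By (10), all these entries are at most $C\lambda_0$ w.h.p. The row sparsity condition then gives $\Sigma^{\rm LS}\succeq I/(4\kappa)$.

By Lemma 13(b), the squared loss grows quadratically in $\operatorname{tr}\Sigma$ on the feasible set. So $f$ and $F$ have compact sublevel sets, and their minimizers exist.

Put $D=\widehat\Sigma^O-\Sigma^{\rm LS}$. If $\tau=0$, then $D=0$. Otherwise, optimality and convexity of the barrier give
$$Q(D)=\tau\langle(\widehat\Sigma^O)^{-1},D\rangle\le\tau\langle(\Sigma^{\rm LS})^{-1},D\rangle\le4\kappa\tau\sqrt d\,\|D\|_F .$$
Hence $\|D\|_F\le\sqrt{Q(D)}\le4\kappa c_0\lambda$, and so $\widehat\Sigma^O\succeq I/(8\kappa)$. It follows that
$$\|\widehat\Sigma^O-\Sigma^*\|_{\max}\le\lambda,\qquad\|\nabla f(\widehat\Sigma^O)\|_{\max}\le C\lambda_0+2\sqrt{Q(D)}+8\kappa\tau\le\lambda/2 .$$
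Moreover $\nabla f(\widehat\Sigma^O)_{\mathcal S}=0$.

Let $\Sigma$ be stationary and put $\Delta=\Sigma-\widehat\Sigma^O$. By Assumption 5, Lemma 17 applies with $\Sigma_0=\widehat\Sigma^O$ and $\beta=0$. Theorem 6 gives $\|\Delta\|_F\le6\lambda\sqrt s$, so (7) yields $\|\Delta\|_1\le13\sqrt s\,\|\Delta\|_F$.

If $\Delta\ne0$, its normalization lies in $\mathcal D_0$. Then $\frac32\|\Delta\|_F^2\le Q(\Delta)\le\|\Delta\|_F^2$, a contradiction. A global minimizer exists and is stationary, so it equals $\widehat\Sigma^O$. ∎

### C. Proof of Theorem 12

*Proof:* Both $\bar\Sigma$ and $\widehat\Sigma^O$ satisfy the cap. The new multiplier therefore has nonnegative inner product with $\Delta$, and Lemma 17 is unchanged.

The hypothesis implies $h/\lambda^2\le d$, and hence $R_0\ge1$. With a large constant it also implies $\sqrt{Th}\,L^{3/2}/\lambda\le\delta\sqrt m$. In Step 3, restrict the sets $\mathcal K$ to capped matrices and use Lemma 16(a) with $J=\{1,\dots,d\}$ in place of Lemma 16(b). The rest of both proofs is unchanged. The last claim follows by substituting $\lambda^2=C_0^2d^2L/(m\bar n)$. ∎

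## Appendix C: Proof of Theorem 8

We correct a diagonal matrix by a least-norm interpolant, a device also used in ellipsoid fitting [23]. We need two results from [24].

- Suppose that independent positive semidefinite $m\times m$ matrices have norms at most $B$, and that their expected sum is at least $\mu I$. Then their sum is at least $\mu I/2$, except with probability $me^{-\mu/(8B)}$.
- For independent signs $\epsilon_k$ and fixed $r\times r$ matrices $M_k$, we have $\mathbb P(\|\sum_k\epsilon_kM_k\|_2\ge u)\le2re^{-u^2/(2v)}$. Here $v$ is the larger of $\|\sum_kM_kM_k^\top\|_2$ and $\|\sum_kM_k^\top M_k\|_2$.

*Proof:* We choose a small constant $c_1$, then a large constant $C_2$, and finally the constant in (3). The constants denoted by $C$ do not depend on these choices.

*Step 1: parameters.* Put $r=\lceil C_2L\sqrt m\rceil$. By (3), for a constant $c'$ as small as we wish,
$$r\le c'd,\qquad\lambda r^{3/2}\le c'd. \tag{11}$$
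Since $\lambda^2\ge d^2/(mn)$ and $m\le r^2$, this also gives $r\le n$.

Partition the coordinates into blocks of sizes $r$, $r$ and $d-2r$. Write $a_k=(u_k,v_k,o_k)$, and denote the blocks of $S$ by $S^{12}$, $S^{13}$ and so on. Set
$$t=\frac1{4\kappa},\qquad h=\frac{\operatorname{tr}S-t(d-2r)}{2r},\qquad\gamma=\frac{c_1h}{\sqrt r}.$$
By Lemma 13(a), $h\asymp d/r$. Thus (11) gives $\gamma\ge3\alpha\lambda$. Since $r\le n$, the covariance bound on the first $2r$ coordinates gives $\|S^{12}\|_2\le C\le h/4$ w.h.p.

We seek solutions of $\mathcal A(\Sigma)=y$ of the form
$$\Sigma=\begin{pmatrix}hI&B&0\\B^\top&hI&0\\0&0&tI\end{pmatrix}. \tag{12}$$
Define $\mathcal B(X)=(u_k^\top Xv_k)_{k\le m}$. The equations become $2\mathcal B(B-S^{12})=z$, where
$$z_k=y_k-h\|u_k\|_2^2-h\|v_k\|_2^2-t\|o_k\|_2^2-2u_k^\top S^{12}v_k .$$

Write $z=z'+z''$ with $z''_k=2u_k^\top S^{13}o_k$. Then $z'_k$ is unchanged when $u_k$ changes sign, and $z''_k$ is unchanged when $v_k$ changes sign.

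Apart from $\eta_k$, both are quadratic forms in $a_k$ with traceless matrices. By Lemma 13(a) and $r\le\min\{n,d\}$, these matrices have Frobenius norm at most $Ch\sqrt r$ and spectral norm at most $Ch$. Also $\sigma\le\lambda r\le Ch\sqrt r$. Bernstein's inequality therefore gives, w.h.p.,
$$\|z'\|_\infty+\|z''\|_\infty\le Ch\sqrt{rL}. \tag{13}$$

*Step 2: conditioning of $\mathcal B$.* Let $U$ have rows $u_k^\top$, and let $D_j=\operatorname{diag}(v_{1j},\dots,v_{mj})$. Then
$$\mathcal B\mathcal B^*=\sum_{j=1}^rD_jUU^\top D_j .$$
W.h.p. all $\|u_k\|_2^2$ and $\|v_k\|_2^2$ lie in $[r/2,2r]$, $\|U\|_2^2\le2m$, and all $|v_{kj}|\le4\sqrt L$.

Condition on such a $U$ and on the last event only. The $v_{kj}$ remain independent and symmetric, with variance at least $1/2$. The summands have norm at most $32mL$, and their expected sum is at least $r^2I/4$. For $C_2$ large, the first result quoted above gives, w.h.p.,
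$$\mathcal B\mathcal B^*\succeq r^2I/8. \tag{14}$$
Put $\mathcal B^+=\mathcal B^*(\mathcal B\mathcal B^*)^{-1}$, and let $\Pi=\mathcal B^+\mathcal B$, an orthogonal projection.

*Step 3: the interpolant.* Replace each $u_k$ by $\epsilon_ku_k$, with independent signs. This preserves the joint law, the vector $z'$, and the bounds used below. It replaces $\mathcal B^+z'$ by $\sum_k\epsilon_kM_k$, where $M_k=z'_k\mathcal B^+e_k$. By (13) and (14), every $r\times r$ matrix $X$ satisfies
$$\sum_k\langle M_k,X\rangle^2\le\frac{Ch^2L}{r^3}\|\mathcal B(X)\|_2^2 .$$
Lemma 13(b) gives $\|\mathcal B(e_ie_j^\top)\|_2^2\le4m$. For a unit vector $x$,
$$\sum_j\|\mathcal B(xe_j^\top)\|_2^2=\sum_k\langle u_k,x\rangle^2\|v_k\|_2^2\le4mr,$$
and the same bound holds for $e_jx^\top$.

Thus each entry of the random series has variance at most $Ch^2Lm/r^3$, and its matrix variance is at most $Ch^2Lm/r^2$. The same argument applies to $z''$, with the signs attached to the $v_k$. Hoeffding's inequality and the second result quoted above give, w.h.p.,
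$$\|\mathcal B^+z\|_{\max}\le\frac{Ch}{\sqrt r}\cdot\frac{L\sqrt m}{r}\le\frac\gamma2,\qquad\|\mathcal B^+z\|_2\le Ch\,\frac{L\sqrt m}{r}\le\frac h4. \tag{15}$$

*Step 4: making all entries large.* Call $(i,j)$ free if $|S^{12}_{ij}|\le\gamma$. By Lemma 13(a), every position outside $\mathcal S$ is free. So there are at least $r^2-s\ge m+1$ free positions.

Let $\Theta$ have independent signs at the free positions and zeros elsewhere. Define
$$B=S^{12}+2\gamma(I-\Pi)\Theta+\tfrac12\mathcal B^+z .$$
This matrix solves $2\mathcal B(B-S^{12})=z$.

By (14), $\|\Pi(e_ie_j^\top)\|_F^2\le32m/r^2$. For unit vectors $x$ and $x'$, the variable $x^\top[(I-\Pi)\Theta]x'$ is sub-Gaussian with variance proxy at most 1. Hoeffding's inequality and a net argument show that at least half of the sign choices satisfy
$$\|\Pi\Theta\|_{\max}\le C\sqrt{mL}/r\le\tfrac18,\qquad\|(I-\Pi)\Theta\|_2\le C\sqrt r .$$
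For these choices, (15) gives $\|B-S^{12}-2\gamma\Theta\|_{\max}\le\gamma/2$. Hence every entry of $B$ has modulus at least $\gamma/2>\alpha\lambda$, and $B$ has the signs of $\Theta$ at the free positions. For $c_1$ small we also have $\|B\|_2\le h/2$.

*Step 5: conclusion.* We have found at least $2^m$ matrices of the form (12), with distinct sign patterns. Each satisfies $\Sigma\succeq tI$ and $\mathcal A(\Sigma)=y$. Since $\lambda\le c_0$, all its nonzero entries exceed $\alpha\lambda$ in modulus.

The loss at such a matrix is zero. A small perturbation leaves the penalty on the nonzero entries unchanged and cannot lower it on the zero entries. So the matrix is a local minimizer when $\tau=0$. For general $\tau$, take $V=0$ in Definition 3, which gives $\|\Omega\|_{\max}=\tau\|\Sigma^{-1}\|_{\max}\le4\kappa\tau$.

Finally, the first $2r$ diagonal entries give
$$\|\Sigma-\Sigma^*\|_F\ge\sqrt{2r}\,(h-\kappa)\ge cd/\sqrt r .$$
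By (11), this exceeds both $\kappa\sqrt d\ge\|\Sigma^*\|_F$ and $\lambda r\ge\lambda\sqrt m$. ∎
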